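# The approximation threshold for tuning the weighted Graphical Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the entrywise weights of the Graphical Lasso can be tuned in polynomial time for the hold-out likelihood. If the test covariance has condition number $\kappa$ and the optimal excess loss is small, the best approximation ratio is $1+\Theta((\kappa-1)^2/\kappa)$, unless P = NP. A convex program attains this ratio, whereas a strict local minimum of the bilevel problem can be off by nearly its square.

## 1 Introduction

Let $S,T\succ0$ be the $p\times p$ empirical covariances of a training sample and a test sample. For a symmetric matrix $\Lambda$ of nonnegative weights, the weighted Graphical Lasso (GLASSO) is

$$\hat\Theta(\Lambda)=\operatorname*{argmin}_{\Theta\succ0}\ -\log\det\Theta+\langle S,\Theta\rangle+\|\Lambda\odot\Theta\|_1 .$$

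Pouliquen, Gonçalves, Massias and Vayer [1] choose the weights through the bilevel problem

$$\min_{\Lambda\ge0}\ \mathcal C(\hat\Theta(\Lambda)),\qquad \mathcal C(\Theta)=-\log\det\Theta+\langle T,\Theta\rangle. \tag{1}$$

They derive the Jacobian of $\hat\Theta$ and run gradient descent. They report that non-convexity seems worse than with a single weight, and suggest that better descent algorithms might help. We ask how far any efficient algorithm can go.

A change of units adds a constant to $\mathcal C$, so we measure performance by the *excess loss*

$$\mathcal E(\Lambda)=\mathcal C(\hat\Theta(\Lambda))-\mathcal C(T^{-1}),\qquad \mathcal E^*=\inf_{\Lambda\ge0}\mathcal E(\Lambda).$$

This is twice the Kullback–Leibler divergence between $\mathcal N(0,T)$ and the fitted model. We call $(S,T)$ a *$\kappa$-instance* if the spectrum of $T$ lies in $[\kappa^{-1/2},\kappa^{1/2}]$. Up to a rescaling that preserves $\mathcal E^*$, this says that $T$ has condition number at most $\kappa$. Set

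$$\beta(\kappa)=\frac{(\kappa-1)^2}{4\kappa}.$$

Our main result is a lower bound.

**Theorem 1.** *There is an absolute constant $c_0>0$ such that, for all $\kappa>1$ and $\varepsilon>0$, it is NP-hard to approximate $\mathcal E^*$ within a factor $1+c_0\beta(\kappa)$ on $\kappa$-instances with $\mathcal E^*\le\varepsilon$.*

*For fixed $\kappa>1$ and $\delta>0$, additive error $p^{1-\delta}$ is also NP-hard on $\kappa$-instances. If $\kappa$ is unrestricted, a factor $2^p$ is NP-hard.*

Since $\mathcal E(\Lambda)$ can be evaluated to any precision by convex optimization, finding weights of this quality is NP-hard too. The dependence on $\kappa$ is optimal, both as $\kappa\to1$ and as $\kappa\to\infty$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Given a $\kappa$-instance, $r\ge1$ and $\varepsilon\in(0,1)$, each of the following can be computed in time polynomial in the input size and $\log(1/\varepsilon)$.*

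*(i) Weights $\Lambda$ such that, if $\kappa\mathcal E^*\le1/C$,*
$$\mathcal E(\Lambda)\le(1+\beta(\kappa))\,\big(1+\varepsilon+C\sqrt{\kappa\mathcal E^*}\big)\,\mathcal E^* .$$

*(ii) Weights $\Lambda$ such that $\mathcal E(\Lambda)\le8r^4\kappa\,\mathcal E(\Lambda')+\varepsilon$ for every $\Lambda'$ with $T^{-1}/r\preceq\hat\Theta(\Lambda')\preceq rT^{-1}$.*

For two independent Gaussian samples of size $n>p+1$, the mean of $\mathcal E(0)$ is $p(p+1)/(n-p-1)$. Part (i) therefore applies when $n\gg\kappa p^2$. Part (ii) allows a large excess loss, and competes with all fits whose variance in every direction is within a factor $r$ of the test variance.

Sections 2 and 3 prove Theorem 2, and Section 4 proves Theorem 1. Section 5 gives a strict local minimum whose ratio is arbitrarily close to $(1+\beta(\kappa))^2$.

**Related work.** Hypergradient methods with many non-smooth penalties were developed in [2, 3], and [3] observes that they can be trapped in local minima for the weighted Lasso. The closest structural work is [4]. For regression with one penalty per feature and a cardinality constraint, it replaces the weights by sign conditions on the coefficients and studies the local minimizers. Our starting point (2) is the same elimination. Sharma [5] proves hardness results for data-driven configuration, including validation tuning of the ordinary Lasso. We know of no earlier approximation guarantee or hardness result for (1).

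Our rounding step uses the known correspondence between weighted ridge and $\ell_1$ penalties [6]. The number $1+\beta(\kappa)$ is the constant of the Kantorovich inequality. The external results we rely on are the PCP theorem [7, 8] and the polynomial-time solvability of convex programs [9].

**Notation.** The symbol $\odot$ is the entrywise product. The operations $|\cdot|$ and $\operatorname{sign}$ and the relation $\ge$ act entrywise, and $\succeq$ is the semidefinite order. For a positive definite operator $H$, we write $\|X\|_H^2=\langle X,HX\rangle$. Inputs are rational, and constants in $O(\cdot)$ are absolute. Throughout,

$$P=T^{-1},\qquad G=T-S .$$

## 2 The quadratic case

The optimality condition of the GLASSO says that $\hat\Theta^{-1}-S$ is a subgradient of $\|\Lambda\odot\cdot\|_1$ at $\hat\Theta$. In particular,

$$\hat\Theta\odot(\hat\Theta^{-1}-S)\ge0. \tag{2}$$

Conversely, whenever $A\odot B\ge0$, the matrix $B$ is a subgradient at $A$ for the weights $\Lambda=|B|$.

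Write $\hat\Theta=P+X$. To first order, $\hat\Theta^{-1}-S=G-HX$, where $HX=TXT$. This suggests the problem

$$q(H)=\min\big\{\|X\|_H^2:\ (P+X)\odot(G-HX)\ge0\big\} \tag{3}$$

over symmetric matrices $X$. Its feasible set is closed and contains $H^{-1}G$, so the minimum is attained. In this section $H$ may be any positive definite operator on symmetric matrices.

We first record that (3) is stable under perturbations.

**Proposition 3.** *If $X,Y$ are symmetric and $(P+X)\odot(G+Y)\ge0$, then*
$$\sqrt{q(H)}\le\|X\|_H+\|Y+HX\|_{H^{-1}}.$$

*Proof.* Put $\Lambda=|G+Y|$, and let $X'$ minimize $\frac12\|X'\|_H^2-\langle G,X'\rangle+\|\Lambda\odot(P+X')\|_1$. Then $G-HX'$ is a subgradient of the penalty at $P+X'$, so $X'$ is feasible for (3). Also, $G+Y$ is a subgradient at $P+X$.

Monotonicity of the subdifferential gives $\langle X'-X,-HX'-Y\rangle\ge0$, that is,
$$\|X'-X\|_H^2\le-\langle X'-X,Y+HX\rangle.$$
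Hence $\|X'-X\|_H\le\|Y+HX\|_{H^{-1}}$. ∎

The key observation is that the sign in front of $H$ in (3) can be reversed at no cost.

**Proposition 4 (Reflection).** *There is a symmetric $Z$ with $\|Z\|_H^2=q(H)$ and $(P+Z)\odot(G+HZ)\ge0$.*

*Proof.* Let $X$ be optimal in (3). Let $\mathcal A$ be the set of entries where $P+X$ vanishes, and $\mathcal B$ the set of the remaining entries where $G-HX$ vanishes. All other constraints hold strictly.

Near $X$, the affine space defined by these equalities is therefore feasible, and $X$ minimizes the norm on it. By the Lagrange condition, $HX=U+HV$, with $U$ supported on $\mathcal A$ and $V$ on $\mathcal B$. Put $Z=X-2V$. Then

$$P+Z=(P+X)-2V,\qquad G+HZ=(G-HX)+2U .$$

The first matrix vanishes on $\mathcal A$ and the second on $\mathcal B$. Elsewhere their product equals that of $P+X$ and $G-HX$. Finally, $\|Z\|_H^2=\|X\|_H^2-4\langle V,U\rangle$, and $\langle V,U\rangle=0$ because the supports are disjoint. ∎

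We search for such a matrix by minimizing the convex function

$$\Psi(Z)=\sum_{i,j}\max\Big\{\tfrac14(Z+HZ)_{ij}^2,\ -P_{ij}G_{ij}-P_{ij}(HZ)_{ij}-G_{ij}Z_{ij}\Big\}.$$

**Proposition 5.** *If the spectrum of $H$ lies in $[1/\kappa,\kappa]$, then $\min\Psi\le(1+\beta(\kappa))\,q(H)$. From any symmetric $Z$, one linear system yields a feasible point $X$ of (3) with $\|X\|_H^2\le\Psi(Z)$.*

*Proof.* Put $A=P+Z$ and $B=G+HZ$. The first term in the maximum is at least $Z_{ij}(HZ)_{ij}$, and the second equals $Z_{ij}(HZ)_{ij}-A_{ij}B_{ij}$. For the matrix of Proposition 4 the first term is thus always the larger one, and

$$\Psi(Z)=\tfrac14\|Z+HZ\|_F^2\le\max_{1/\kappa\le h\le\kappa}\frac{(1+h)^2}{4h}\,\|Z\|_H^2=(1+\beta(\kappa))\,q(H).$$

Now let $Z$ be arbitrary. Let $X$ minimize

$$\tfrac12\|X\|_H^2-\langle G,X\rangle+\tfrac12\sum_{A_{ij}\ne0}\Big|\frac{B_{ij}}{A_{ij}}\Big|\,(P+X)_{ij}^2$$

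subject to $(P+X)_{ij}=0$ wherever $A_{ij}=0$. This is a linear system.

Fix an entry, and write $a,b,\theta,w$ for its values in $A$, $B$, $P+X$ and $G-HX$. Either $a=\theta=0$, or $a\neq0$ and $w=|b/a|\,\theta$. So $X$ is feasible. Moreover,

$$(\theta-a)(b-w)\le(-ab)_+ .$$

Indeed, the left side is $0$ if $ab=0$, is $-(b/a)(\theta-a)^2$ if $ab>0$, and is $(b/a)(\theta^2-a^2)$ if $ab<0$.

The left sides sum to $\langle X-Z,H(X+Z)\rangle=\|X\|_H^2-\|Z\|_H^2$. Therefore

$$\|X\|_H^2\le\sum_{i,j}\big[Z_{ij}(HZ)_{ij}+(-A_{ij}B_{ij})_+\big]\le\Psi(Z).\qquad∎$$

## 3 The likelihood criterion

From now on $HX=TXT$ and $q=q(H)$. On a $\kappa$-instance the spectrum of $H$ lies in $[1/\kappa,\kappa]$.

Given $\Lambda$, let $\mu_1,\dots,\mu_p$ be the eigenvalues of $M=T^{1/2}\hat\Theta(\Lambda)T^{1/2}$. Then $\mathcal E(\Lambda)=\sum_i\varphi(\mu_i)$, where $\varphi(\mu)=\mu-1-\log\mu$. Integrating $\varphi'(\mu)=(\mu-1)/\mu$ gives

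$$\frac{(\mu-1)^2}{2\max(\mu,1)}\le\varphi(\mu)\le\frac{(\mu-1)^2}{2\min(\mu,1)}. \tag{4}$$

We also use the symmetrized divergence

$$D=\sum_iD_i,\qquad D_i=\frac{(\mu_i-1)^2}{\mu_i}=\varphi(\mu_i)+\varphi(1/\mu_i),$$

which satisfies $\mathcal E(\Lambda)\le D$. The next proposition shows that (3) describes (1) when the excess loss is small.

**Proposition 6.** *(a) If $\mathcal E=\mathcal E(\Lambda)\le1$, then $q\le2\mathcal E\,(1+O(\sqrt{\mathcal E}))$.*

*(b) If $X$ is feasible for (3) and $t=\|X\|_H\le1/2$, then $\Lambda=|G-HX|$ satisfies $\mathcal E(\Lambda)\le\frac12t^2(1+O(t))$.*

*Proof.* (a) By (2), Proposition 3 applies to $X=\hat\Theta-P$ and $Y=\hat\Theta^{-1}-T$. It gives

$$\sqrt q\le\|M-I\|_F+\|M+M^{-1}-2I\|_F\le\|M-I\|_F+D.$$

Since $\varphi(\mu_i)\le1$, all $\mu_i$ lie in $[1/7,7]$. By (4), we get $|\mu_i-1|=O(\sqrt{\mathcal E})$, $D=O(\mathcal E)$ and $\|M-I\|_F^2\le2\mathcal E(1+O(\sqrt{\mathcal E}))$.

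(b) Put $\tilde X=T^{1/2}XT^{1/2}$, so that $\|\tilde X\|_F=t$. Monotonicity of the subdifferential between $\hat\Theta(\Lambda)$ and $P+X$ reads
$$\langle M-I-\tilde X,\ M^{-1}-I+\tilde X\rangle\ge0.$$
Since $(\mu_i-1/\mu_i)^2=D_i^2+4D_i$, expanding gives

$$D+t^2\le\langle\tilde X,M-M^{-1}\rangle\le t\sqrt{D^2+4D}.$$

Squaring yields $(D-t^2)^2\le t^2D^2$, so $D\le t^2/(1-t)\le1/2$. Hence $|\mu_i-1|=O(t)$, and (4) gives $\mathcal E(\Lambda)\le\frac12D(1+O(t))$. ∎

**Proof of Theorem 2(i).** If $P\odot G\ge0$, the weights $|G|$ give $\hat\Theta=P$ and zero excess loss.

Otherwise $P_{ij}G_{ij}<0$ for some entry. Every feasible $X$ then has $|X_{ij}|\ge|P_{ij}|$ or $|(HX)_{ij}|\ge|G_{ij}|$, so $q\ge\min(P_{ij}^2,G_{ij}^2)/\kappa$. This lower bound has polynomial bit size. Also, $\Psi(Z)\ge\frac14\|Z\|_F^2$ confines the minimizers of $\Psi$ to a known ball.

By Proposition 5, convex optimization followed by one linear system gives, in polynomial time, a feasible $X$ with

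$$\|X\|_H^2\le(1+\varepsilon)(1+\beta(\kappa))\,q .$$

Proposition 6(a) gives $q\le2\mathcal E^*(1+O(\sqrt{\mathcal E^*}))$. Since $1+\beta(\kappa)\le\kappa$, we have $\|X\|_H=O(\sqrt{\kappa\mathcal E^*})$, which is at most $1/2$ if $C$ is large enough. Proposition 6(b) concludes. ∎

**Proof of Theorem 2(ii).** We let the precision and the covariance vary independently. For symmetric $X,Y$, put

$$V=\sum_{i,j}\big(-(P+X)_{ij}(G+Y)_{ij}\big)_+,\qquad R=\|X\|_H^2+\|Y\|_{H^{-1}}^2 .$$

The function $V+\frac\kappa2R$ is convex. Indeed, adding $\frac12(X_{ij}^2+Y_{ij}^2)$ to a term of $V$ makes it a maximum of two convex quadratics, and $\kappa R-\|X\|_F^2-\|Y\|_F^2$ is convex.

Minimize this function to accuracy $\varepsilon/(4r^2)$, subject to $P+X\succeq P/r$ and $T+Y\succeq T/r$. Return $\Lambda=|G+Y|$.

Write $a,b,\theta,w$ for corresponding entries of $P+X$, $G+Y$, $\hat\Theta(\Lambda)$ and $\hat\Theta(\Lambda)^{-1}-S$. We have $\theta w=|\theta||b|$ and $|w|\le|b|$, so
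$$(\theta-a)(b-w)\le|ab|-ab=2(-ab)_+.$$
Put $\tilde X=T^{1/2}XT^{1/2}$ and $\tilde Y=T^{-1/2}YT^{-1/2}$. Summing over the entries gives

$$\langle I+\tilde Y,M-I\rangle+\langle I+\tilde X,M^{-1}-I\rangle\le2V+\langle\tilde X,\tilde Y\rangle. \tag{5}$$

Let $x_i,y_i\ge1/r$ be the diagonal entries of $I+\tilde X$ and $I+\tilde Y$ in an eigenbasis of $M$. The $i$-th term on the left of (5) can be written in two ways:

$$y_iD_i+(y_i-x_i)\frac{\mu_i-1}{\mu_i}\ =\ x_iD_i+(x_i-y_i)(1-\mu_i).$$

Use the first form if $\mu_i\ge1$ and the second otherwise. The term is then at least

$$\frac{D_i}r-|x_i-y_i|\sqrt{D_i}\ \ge\ \frac{D_i}{2r}-\frac r2(x_i-y_i)^2 .$$

Consequently,
$$\frac D{2r}\le2V+\langle\tilde X,\tilde Y\rangle+\frac r2\|\tilde X-\tilde Y\|_F^2\le2V+rR,$$
and so $\mathcal E(\Lambda)\le D\le4r^2(V+\frac\kappa2R)$.

A competitor $\Lambda'$ supplies the feasible pair $X=\hat\Theta(\Lambda')-P$, $Y=\hat\Theta(\Lambda')^{-1}-T$. It has $V=0$ by (2). By (4), $(\mu-1)^2+(1/\mu-1)^2\le4r^2\varphi(\mu)$ on $[1/r,r]$, so it has $R\le4r^2\mathcal E(\Lambda')$. The minimum of the convex program is thus at most $2r^2\kappa\,\mathcal E(\Lambda')$. ∎

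## 4 Hard instances

**A rectangular problem.** We encode the hard problem in an off-diagonal block of the precision matrix. Let $1<\kappa_0<\kappa$, and let $T_1,T_2$ be symmetric with spectra in $[\kappa_0^{-1/2},\kappa_0^{1/2}]$. On rectangular matrices define $KX=T_1XT_2$. For given matrices $A,B$, let

$$Q=\min\big\{\|X\|_K^2:\ (X-A)\odot(KX-B)\le0\big\}. \tag{6}$$

For $\tau>0$, define an instance by $T=P^{-1}$ and $S=T-G$, where

$$P=\begin{pmatrix}T_1^{-1}&-\tau A\\-\tau A^\top&T_2^{-1}\end{pmatrix},\qquad G=\tau\begin{pmatrix}\operatorname{sign}T_1^{-1}&B\\B^\top&\operatorname{sign}T_2^{-1}\end{pmatrix}. \tag{7}$$

**Proposition 7.** *Let $L\ge2$ bound $p$, $\kappa$, $1/(\kappa-\kappa_0)$ and the entries of $|A|$ and $|B|$. There is an absolute constant $C_1$ such that, for $\tau\le L^{-C_1}$, (7) is a $\kappa$-instance and*
$$|\mathcal E^*-\tau^2Q|\le\tau L^{C_1}\cdot\tau^2Q .$$

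*Proof.* Let $T_0=T_1\oplus T_2$ and $H_0X=T_0XT_0$. For $\tau$ below an inverse power of $L$, both $S$ and $T$ are within $\tau L^{O(1)}$ of $T_0$. So we have a $\kappa$-instance, and $\|H-H_0\|\le\tau L^{O(1)}$.

The operator $H_0$ acts on each block separately. In the problem defining $q(H_0)$, zero diagonal blocks are feasible and hence optimal. The off-diagonal block is (6) scaled by $\tau$. Thus $q(H_0)=2\tau^2Q$.

Apply Proposition 3 to a minimizer $X$ for $H_0$, with $Y=-H_0X$. This gives $q\le(1+\tau L^{O(1)})\,q(H_0)$. The same argument applies with $H$ and $H_0$ exchanged.

Finally, $q\le\|G\|_{H^{-1}}^2\le\tau^2L^{O(1)}$. Parts (b) and then (a) of Proposition 6 give $\mathcal E^*=\frac12q\,(1+O(\sqrt q))$. ∎

**The source problem.** We use the following standard form of the PCP theorem [7, 8]. There are constants $d_0\ge1$ and $\gamma_0\in(0,1)$ such that, for not-all-equal 3SAT formulas with at most $d_0$ occurrences per variable, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\gamma_0$ of the clauses.

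Three signs are not all equal exactly when a fourth sign makes their sum zero. Give each clause such a slack variable. For every variable, slacks included, introduce two coordinates $u_j,\bar u_j$ and the equation $u_j+u_j+\bar u_j+\bar u_j=0$. For every clause, require its three literals and its slack to sum to zero.

We obtain a linear system in $N$ coordinates, where $N$ is at most eight times the number of clauses. Each equation is a sum of four coordinates, and each coordinate occurs at most $d=d_0+2$ times, counted with multiplicity. A violated equation accounts for at most $d_0$ violated clauses. With $\gamma=\gamma_0/(8d_0)$, it is therefore NP-hard to distinguish two cases:

- **Yes:** some $u\in\{\pm1\}^N$ satisfies all the equations.
- **No:** every $u\in\{\pm1\}^N$ violates at least $\gamma N$ equations.

The real solution space $\mathcal U$ is orthogonal to the all-ones vector. The matrix of the system has squared operator norm at most $4d$, and a violated equation has residual at least $2$ in absolute value. In the No case, it follows that

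$$\operatorname{dist}(u,\mathcal U)^2\ge\gamma N/d\qquad\text{for all }u\in\{\pm1\}^N. \tag{8}$$

**The construction.** Take $\sqrt{\kappa_0}$ rational, and put

$$c=\tfrac12(\kappa_0^{1/2}+\kappa_0^{-1/2}),\qquad s=\tfrac12(\kappa_0^{1/2}-\kappa_0^{-1/2}),\qquad\beta=\beta(\kappa_0)=s^2=c^2-1 .$$

Let $\Pi_1$ be the orthogonal projector of $\mathbb R^2$ onto the span of $(1,-1)$. Let $\Pi_2$ be that of $\mathbb R^{2N}$ onto $\{(u,u):u\in\mathcal U\}$. Write $\Pi_k^\perp=I-\Pi_k$. For a parameter $\rho\in\{1,\sqrt{\kappa_0}\}$, set $\rho_1=\rho$, $\rho_2=1/\rho$ and

$$T_k=\begin{pmatrix}c\Pi_k+\rho_k\Pi_k^\perp&s\Pi_k\\ s\Pi_k&c\Pi_k+\rho_k\Pi_k^\perp\end{pmatrix},\qquad k=1,2.$$

The eigenvalues of $T_k$ are among $\kappa_0^{\pm1/2}$ and $\rho_k$. Its inverse is obtained by replacing $(s,\rho_k)$ with $(-s,1/\rho_k)$. The dimension is $p=4N+4$.

Call the upper left $2\times2N$ block of a $4\times4N$ matrix *visible*. It has $m=4N$ entries. We identify a $2\times2N$ matrix with its extension by zero. The compressions of $K$ and $K^{-1}$ to the visible block are, respectively, $K_+$ and $K_-$, where

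$$K_\pm F=(c\Pi_1+\rho^{\pm1}\Pi_1^\perp)\,F\,(c\Pi_2+\rho^{\mp1}\Pi_2^\perp).$$

Outside the visible block, set $A_{ij}=-\kappa_0m$ and $B_{ij}=\kappa_0m$. On the visible block we use one of two versions, the first for small $\kappa_0$ and the second for large $\kappa_0$.

| | $\rho$ | $(A_{ij},B_{ij})$ for $j\le N$ | $(A_{ij},B_{ij})$ for $N<j\le2N$ |
|---|---|---|---|
| Version I | $1$ | $(1,1)$ | $(1,1)$ |
| Version II | $\sqrt{\kappa_0}$ | $(1,1)$ | $(\sqrt{\kappa_0},-1)$ |

For a matrix $X$, let $x$ and $y$ denote the visible blocks of $X$ and $KX$. Wherever $(A_{ij},B_{ij})=(1,1)$, feasibility in (6) forces $x_{ij}\ge1$ or $y_{ij}\ge1$. This alternative will encode the signs.

**Proposition 8.** *In the Yes case, $Q\le2m/(2+\beta)$ in both versions. In the No case,*

$$Q\ge\frac{2m}{2+\beta-\gamma\beta/(2d)}\ \text{ in Version I},\qquad Q\ge\frac{\gamma m}{44d}\ \text{ in Version II}.$$

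*Proof.* Let $\mathbf 1$ be the $2\times2N$ all-ones matrix. Since $\Pi_1\mathbf 1=0$ and $\mathbf 1\Pi_2=0$, we have $K_\pm\mathbf 1=\mathbf 1$. For $z\in\{\pm1\}^{2\times2N}$, put

$$E_\pm=\tfrac12(\mathbf 1\pm z),\qquad V_z=K^{-1}E_++E_- .$$

The matrices $E_+$ and $E_-$ have disjoint supports, so

$$\|V_z\|_K^2=\langle E_+,K_-E_+\rangle+\langle E_-,K_+E_-\rangle. \tag{9}$$

*Yes case.* Let $u\in\mathcal U$ be a sign vector, and let $z$ have rows $(u,u)$ and $(-u,-u)$. Then $K_\pm z=(1+\beta)z$, and (9) equals $m(1+\beta/2)$. The matrix $X=V_z/(1+\beta/2)$ has $\|X\|_K^2=2m/(2+\beta)$, and

$$x=\frac{\mathbf 1+\beta z/2}{1+\beta/2},\qquad y=\frac{\mathbf 1-\beta z/2}{1+\beta/2}.$$

At every visible entry, both values lie in $[-1,1]$ and one of them equals $1$. The visible constraints therefore hold in both versions. All entries of $X$ and $KX$ are at most $\sqrt{\kappa_0m}$ in absolute value, so the other constraints hold too.

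*No case, Version I.* Let $X$ be optimal. Put $z_{ij}=1$ where $x_{ij}\ge1$, and $z_{ij}=-1$ elsewhere. Then

$$m\le\langle E_+,x\rangle+\langle E_-,y\rangle=\langle V_z,KX\rangle\le\|V_z\|_K\sqrt Q .$$

Here $K_+=K_-$, so (9) equals $\frac12(m+\langle z,K_+z\rangle)$. Applying (8) to the four half-rows of $z$ gives $\|z\Pi_2^\perp\|_F^2\ge\gamma m/d$. Since $c^2-c\ge\beta/2$,

$$\langle z,K_+z\rangle\le c^2m-(c^2-c)\|z\Pi_2^\perp\|_F^2\le m\Big(1+\beta-\frac{\gamma\beta}{2d}\Big).$$

Substituting in $Q\ge m^2/\|V_z\|_K^2$ proves the claim.

*No case, Version II.* Let $X$ be optimal. For any visible $F$, Cauchy–Schwarz gives

$$\langle F,x\rangle^2\le Q\,\langle F,K_-F\rangle,\qquad\langle F,y\rangle^2\le Q\,\langle F,K_+F\rangle .$$

Since $c\le\rho$, the operator $K_-$ is at most $1$ on matrices of the form $\Pi_1^\perp F$, and at most $\kappa_0$ overall. Likewise, $K_+$ is at most $1$ on matrices of the form $F\Pi_2^\perp$. Therefore

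$$\|\Pi_1^\perp x\|_F^2\le Q,\qquad\|x\|_F^2\le\kappa_0Q,\qquad\|y\Pi_2^\perp\|_F^2\le Q. \tag{10}$$

Call a coordinate $j\le N$ *bad* if at least one of the following holds:

1. Both $x_{1j}\ge1$ and $x_{2j}\ge1$.
2. $x_{i,N+j}\ge\sqrt{\kappa_0}$ for some $i$.
3. An entry of $y\Pi_2^\perp$ in column $j$ or $N+j$ exceeds $1/3$ in absolute value.

By (10), at most $Q/2+Q+9Q\le11Q$ coordinates are bad.

The rows of $y\Pi_2$ have the form $(v_1,v_1)$ and $(v_2,v_2)$, with $v_1,v_2\in\mathcal U$. Let $j$ be a good coordinate. Some $x_{ij}$ is less than $1$, which forces $y_{ij}\ge1$. Both $x_{i,N+j}$ are less than $\sqrt{\kappa_0}$, which forces $y_{i,N+j}\ge-1$ for $i=1,2$. Hence

$$\max(v_{1j},v_{2j})\ge\tfrac23,\qquad\min(v_{1j},v_{2j})\ge-\tfrac43 .$$

Define $u_j=1$ if $v_{1j}\ge2/3$, and $u_j=-1$ otherwise. Consider an equation whose coordinates are all good. If at least three of its four terms had $u_j=1$, its value at $v_1$ would be at least $2-4/3>0$, contradicting $v_1\in\mathcal U$. If at least three had $u_j=-1$, the same contradiction would arise for $v_2$.

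So $u$ satisfies every equation without a bad coordinate, and violates at most $11dQ$ equations. Thus $11dQ\ge\gamma N=\gamma m/4$. ∎

**Proof of Theorem 1.** Put $\beta_0=176d/\gamma$ and $c_1=\gamma/(2d(2+\beta_0))$. If $\beta<\beta_0$, use Version I. The ratio of the No bound to the Yes bound is at least
$$1+\frac{\gamma\beta}{2d(2+\beta)}\ge1+c_1\beta.$$
If $\beta\ge\beta_0$, use Version II. The ratio is at least
$$\frac{\gamma\beta}{88d}=\frac{2\beta}{\beta_0}\ge1+\frac\beta{\beta_0}\ge1+c_1\beta.$$

Given $\kappa$, choose $\kappa_0\in(1,\kappa)$ with rational square root and $\beta(\kappa_0)\ge\beta(\kappa)/2$. By Proposition 7, an inverse polynomial $\tau$ ensures $\mathcal E^*\le\varepsilon$ and preserves a gap larger than $1+\frac14c_1\beta(\kappa)$. All matrices are rational and computable in polynomial time. This proves the first claim with $c_0=c_1/4$.

For the additive claim, take the direct sum of $k$ copies of the instance. For any weights, the direct sum of the blockwise solutions satisfies the optimality condition, as in [10]. So $\mathcal E^*$ is multiplied by $k$. The additive gap of one copy is at least an inverse polynomial in $N$, and a polynomially large $k$ makes the total gap exceed $2(kp)^{1-\delta}$.

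For the last claim, take $\kappa_0=16^p$ and $\kappa=2\kappa_0$. The gap exceeds $2^p$ for large $p$, and all numbers, including $\tau$, still have polynomially many bits. ∎

## 5 A local minimum in dimension four

Descent on (1) can stall for a simple reason: the hypergradient vanishes in any weight that is more than large enough to set its entry to zero. In the following example the estimate has full support, so the non-degeneracy assumption and the Jacobian formula of [1] apply and no such plateau is involved.

**Proposition 9.** *Let $\kappa>1$ and $R<(1+\beta(\kappa))^2$. There are $\kappa$-instances with $p=4$ and arbitrarily small $\mathcal E^*>0$ on which (1) has a strict local minimizer $\Lambda$ such that $\hat\Theta(\Lambda)$ has no zero entry and $\mathcal E(\Lambda)\ge R\,\mathcal E^*$.*

*Proof.* With $c,s$ as in Section 4, choose $\kappa_0<\kappa$ and $b$ such that $1<b<c^2$ and $b^2>R$. Use (7) with

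$$T_1=T_2=\begin{pmatrix}c&s\\s&c\end{pmatrix},\qquad A=\begin{pmatrix}1&-\ell\\-\ell&-\ell\end{pmatrix},\qquad B=\begin{pmatrix}b&\ell\\\ell&\ell\end{pmatrix},$$

where $\ell$ is large and fixed, and let $\tau\to0$. In (6), the matrix $X=K^{-1}(e_1e_1^\top)/c^2$ is feasible with value $1/c^2$, while $X=0$ is infeasible. By Proposition 7,
$$0<\mathcal E^*\le(1+o(1))\,\tau^2/c^2.$$

The function $f(W)=\mathcal C(W^{-1})-\mathcal C(P)$ satisfies $f(T+Y)=\frac12\|Y\|_{H^{-1}}^2+o(\|Y\|_F^2)$, uniformly for small $\tau$. It is strongly convex on a fixed closed ball around $T_0$.

Let $W_\tau$ minimize $f$ on this ball subject to $W_{13}\le S_{13}=T_{13}-\tau b$. Put $E=e_1e_3^\top+e_3e_1^\top$, so that $(H_0E)_{13}=c^2$. Minimizing the quadratic term and using strong convexity gives

$$W_\tau=T-\frac{\tau b}{c^2}H_0E+o(\tau),\qquad W_\tau^{-1}=P+\frac{\tau b}{c^2}E+o(\tau),\qquad f(W_\tau)=(1+o(1))\frac{\tau^2b^2}{c^2}.$$

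Let $\Sigma=\operatorname{sign}W_\tau^{-1}$. For small $\tau$ it has no zero entry, and $\Sigma_{13}=-1$ because $b<c^2$. At all entries other than $(1,3)$ and $(3,1)$, the matrix $W_\tau-S$ has the sign of $\Sigma$, by (7) and the choice of $\ell$. Hence $\Lambda_\tau=\Sigma\odot(W_\tau-S)$ is nonnegative.

For $\Lambda\ge0$ near $\Lambda_\tau$, the inverse of $W=S+\Sigma\odot\Lambda$ still has sign pattern $\Sigma$. It therefore equals $\hat\Theta(\Lambda)$. Moreover, $W_{13}=S_{13}-\Lambda_{13}\le S_{13}$. It follows that $\mathcal E(\Lambda)=f(W)>f(W_\tau)$ unless $\Lambda=\Lambda_\tau$.

So $\Lambda_\tau$ is a strict local minimizer, and $\mathcal E(\Lambda_\tau)/\mathcal E^*\ge b^2-o(1)>R$. ∎

## Conclusion

When the optimal excess loss is small, a convex program tunes the weighted GLASSO within a factor close to $1+\beta(\kappa)$. Unless P = NP, no polynomial-time method, first-order or otherwise, can reduce the term $\beta(\kappa)$ by more than an absolute constant factor. Local optimality alone cannot guarantee a ratio below $(1+\beta(\kappa))^2$.

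These are worst-case statements about optimizing the hold-out criterion, and they do not address the statistical risk of the tuned estimator. We leave open the best value of $c_0$, and whether the spectral restriction on competitors in Theorem 2(ii) can be removed.

## References

[1] C. Pouliquen, P. Gonçalves, M. Massias and T. Vayer. Implicit differentiation for hyperparameter tuning the weighted Graphical Lasso. arXiv:2307.02130, 2023.

[2] J. Feng and N. Simon. Gradient-based regularization parameter selection for problems with non-smooth penalty functions. arXiv:1703.09813, 2017.

[3] Q. Bertrand, Q. Klopfenstein, M. Blondel, S. Vaiter, A. Gramfort and J. Salmon. Implicit differentiation of Lasso-type models for hyperparameter optimization. *ICML*, 2020.

[4] Cardinality-constrained bilevel hyperparameter learning with feature-wise penalties: optimal value and local minimizers. arXiv:2612.50552.

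[5] D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887, 2026.

[6] Y. Grandvalet. Least absolute shrinkage is equivalent to quadratic penalization. *ICANN*, 1998.

[7] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 1998.

[8] P. Jonsson, A. Krokhin and F. Kuivinen. Hard constraint satisfaction problems have hard gaps at location 1. *Theoretical Computer Science*, 2009.

[9] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[10] R. Mazumder and T. Hastie. Exact covariance thresholding into connected components for large-scale Graphical Lasso. *Journal of Machine Learning Research*, 2012.
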